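# Minimax restoration from a single chopped and nodded image with a random throw

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restorations of a single chopped and nodded image usually contain ghosts and spurious jumps, which come from the large null space of the imaging operator. We determine how much of this damage is unavoidable. The field is the unit disc, the chopping amplitude is at most $\Delta$, and the object is sought on a concentric disc of radius $a$, with $a^2+\Delta^2<1$. No boundary condition is imposed. For noise-free data and almost every throw vector, restorations based on one explicit nonlinear formula recover a singular measure exactly, a piecewise constant object up to a constant, and a piecewise smooth object up to a $C^\infty$ function. For objects whose structure has filling factor $t$, in a sense defined by Besov norms, we find the order of the minimax mean-square error over all methods. It is $t$ if the chopping direction is fixed, $t^2+\Delta^{1/3}t^{4/3}$ if the direction is uniformly random, and $t^2$ if the throw is uniform in an annulus. No law of the throw improves on $t^2$, and for small $t$ linear methods cannot improve on $\Delta t$. The optimal method is Lipschitz continuous in the data.

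## 1. Introduction

Ground-based observations in the thermal infrared are dominated by the emission of the atmosphere and of the telescope. Chopping and nodding cancels this background, but replaces the brightness distribution $f$ by the second difference

$$g(x)=(A_vf)(x)=2f(x)-f(x-v)-f(x+v),\qquad x\in\Omega. \tag{1}$$

Here $\Omega\subset\mathbb R^2$ is the observation region and the vector $v$ is the chopping throw. The object extends beyond $\Omega$, and every $v$-periodic distribution, however singular, is invisible.

Bertero, Boccacci, Di Benedetto and Robberto [1] analysed the discrete form of (1) and restored $f$ by the projected Landweber method. They found two kinds of artifacts: ghosts of the bright sources at multiples of the throw, and lines of discontinuity. Both also occur with real data [2]. The main remedy proposed is to observe again with other throws [1–4].

For a single image, the non-uniqueness can be reduced or removed by postulating periodic or Dirichlet boundary conditions [5, 6]. Median filtering [4] and framelet thresholding [7] improve the numerical results. As far as we know, none of these methods has an error bound showing that the ghosts disappear when the sky outside $\Omega$ is unknown. The closest exact result we know is that of Felzenszwalb [8], who recovers sufficiently sparse vectors from their convolution with a box.

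In this paper we ask how well $f$ can be restored from one image by any method at all. Let $B_R$ be the open disc of radius $R$ about the origin. We take $\Omega=B_1$, restore real-valued objects on $D=B_a$, and assume

$$0<|v|\le\Delta\le\Delta_0,\qquad a^2+\Delta_0^2<1. \tag{2}$$

Thus the field must be more than two throws across. Only the values of $f$ on $B_2$ enter the data.

For a fixed throw some objects are always invisible. We therefore fix the object and let the observer draw the throw at random. Under the *circular law*, $v$ is uniform on the circle $|v|=\Delta$. Under the *annular law*, it is uniform in the annulus $\Delta/2\le|v|\le\Delta$. The value drawn is known to the method, and $\mathbb E$ denotes the mean over $v$.

We first show that stars and edges can almost surely be restored exactly, even on an unknown diffuse background (theorems 4.1–4.3). We then consider a class of objects whose structure fills a fraction $t$ of the field (definition 6.1). For noise-free data, the minimax mean-square error on this class has the order

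$$t\ \ \text{(fixed direction)},\qquad t^2+\Delta^{1/3}t^{4/3}\ \ \text{(circular law)},\qquad t^2\ \ \text{(annular law)}. \tag{3}$$

The last order is optimal among all laws. The gain in the power of $t$ is impossible for linear methods. Under the circular law it is impossible for every method when $a^2+\Delta^2>1$ (theorem 6.1).

Several ingredients come from other subjects. The minmod function is borrowed from schemes for conservation laws [9]. Separating signals that occupy disjoint parts of phase space is a known principle [10, 11], and the random throw plays the role of the hash function in sketching algorithms [12]. The exponent $4/3$ comes from the $L^{3/2}\to L^3$ estimate for circular means [13]. The lower bounds combine Knapp's example [14] with Le Cam's testing argument [15].

Section 2 introduces the inversion formula, and section 3 estimates its error for a random throw. Section 4 treats stars and edges, and section 5 treats general objects and noise. The minimax theorem is proved in section 6 and discussed in section 7. Two technical arguments are left to the appendices. Positive constants $c,C$ may depend on $a$, $\Delta_0$, the exponents and the fixed auxiliary functions. They do not depend on $f$, $t$ or $\Delta$ unless this is stated.

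## 2. A nonlinear inversion formula

Let $y_{-1},y_0,y_1,y_2$ be the values of the object at four points spaced by the throw. They produce two data,

$$g_0=2y_0-y_{-1}-y_1,\qquad g_1=2y_1-y_0-y_2,$$

from which we form three linear estimates of $y_0$:

$$\frac{g_0}2=y_0-\frac{y_{-1}+y_1}2,\qquad \frac{2g_0+g_1}3=y_0-\frac{2y_{-1}+y_2}3,\qquad -g_1=y_0-2y_1+y_2. \tag{4}$$

Each of the three neighbours of $y_0$ is absent from one of them.

**Definition 2.1.** The minmod of a finite set of real numbers is the point of their convex hull nearest to zero. We put

$$\Phi(g_0,g_1)=\operatorname{minmod}\Big(\frac{g_0}2,\ \frac{2g_0+g_1}3,\ -g_1\Big). \tag{5}$$

**Lemma 2.1.** *The function $\Phi$ is positively homogeneous and 1-Lipschitz for the maximum norm. Moreover*

$$|\Phi(g_0,g_1)-y_0|\le5y^*,$$

*where $y^*$ is the second largest of the four numbers $|y_i|$.*

*Proof.* The minmod is the median of zero, the smallest argument and the largest argument, so it is 1-Lipschitz. The same is true of the three linear forms in (5). Homogeneity is clear.

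Suppose that at most one $y_i$ is non-zero. If it is $y_0$, all three estimates (4) equal $y_0$. Otherwise one of them vanishes, and $\Phi=0=y_0$.

In the general case, replace by zero all entries but one of largest modulus. This changes each estimate (4), and hence $\Phi$, by at most $4y^*$. It changes $y_0$ by at most $y^*$. $\square$

**Remark 2.1.** The formula applies directly to the imaging matrix of [1], with $N$ pixels and amplitude $K$, whenever $N\ge2K$. One of the indices $m\pm K$ then lies between $1$ and $N$, and $\Phi(g_m,g_{m\pm K})$ estimates $f_{m+K}$.

We now return to the plane. By (2) we can fix $\rho>0$ with $(a+\rho)^2+\Delta_0^2<(1-\rho)^2$. Set

$$D'=B_{a+\rho},\qquad\Omega'=B_{1-\rho},\qquad b=\tfrac14(1-a-2\rho),\qquad M=\max(1,\lfloor b/\Delta\rfloor).$$

Then $b/2\le M\Delta\le1$. For $x\in D'$ let $w=v$ if $x\cdot v\le0$, and $w=-v$ otherwise.

One image also provides the images for multiples of the throw. Indeed, if

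$$u^{[k]}(x)=\sum_{|j|<k}(k-|j|)\,u(x+jv),$$

then $(A_vf)^{[k]}=A_{kv}f$.

**Definition 2.2.** For $u$ defined on $\Omega'$ and $x\in D'$, put

$$S_v^{(k)}u(x)=\Phi\big(u^{[k]}(x),\,u^{[k]}(x+kw)\big),\qquad S_v=\frac1M\sum_{k=M}^{2M-1}S_v^{(k)}. \tag{6}$$

For $1\le k<2M$ this uses $u$ at the points $x+jw$ with $-k<j<2k$, and these lie in $\Omega'$. For $k=1$ we have $|x+w|^2\le|x|^2+\Delta^2<(1-\rho)^2$. For $k\ge2$ we have $M\ge2$, hence $|jw|<4M\Delta\le4b$.

Lemma 2.1 gives the pointwise bound

$$|S_vA_vf-f|(x)\le\frac5M\sum_{k=M}^{2M-1}\ \sum_{-1\le i<i'\le2}\min\big(|f(x+ikw)|,\,|f(x+i'kw)|\big), \tag{7}$$

in which all the points lie in $B_2$. The coefficients of $u^{[k]}$ add up to $k^2\le4\Delta^{-2}$, so the lemma also gives

$$\|S_vu-S_vu'\|_{L^r(D')}\le C\Delta^{-2}\|u-u'\|_{L^r(\Omega')}. \tag{8}$$

## 3. The effect of a random throw

By (7), an error occurs only where the object overlaps one of its translates. We now bound the mean overlap. Put $\kappa=\Delta^{1/3}$ for the circular law and $\kappa=0$ for the annular law.

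**Lemma 3.1.** *Under either law, for $l=1,2,3$ and every set $E$ of finite area,*

$$\frac1M\sum_{k=M}^{2M-1}\mathbb E\,|E\cap(E+lkv)|\le C\big(|E|^2+\kappa|E|^{4/3}\big). \tag{9}$$

*Proof.* The left side is $\langle\mu*1_E,1_E\rangle$, where $\mu$ is the law of $lkv$ when $k$ is uniform on $\{M,\dots,2M-1\}$. Under the annular law $\mu$ has density at most $C$, because $M\Delta\ge b/2$. This gives (9) in that case.

Under the circular law $\mu$ is the average of the uniform measures on $M$ concentric circles. Their radii lie in $[b/2,6]$ and are spaced by at least $\Delta$. A disc of radius $h$ meets at most $1+2h/\Delta$ of these circles, each in an arc of length at most $2\pi h$. Its $\mu$-measure is therefore at most $C(h\Delta+h^2)$.

Let $\eta_h=1_{B_h}/(\pi h^2)$. We have just shown that $\|\mu*\eta_h\|_\infty\le C(1+\Delta/h)$. The decay of the Bessel function $J_0$ gives $|\hat\mu(\xi)|\le C|\xi|^{-1/2}$, and so

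$$|\hat\mu(\xi)(1-\hat\eta_h(\xi))|\le C|\xi|^{-1/2}\min(1,h|\xi|)\le Ch^{1/2}.$$

Write $\mu=\mu*\eta_h+(\mu-\mu*\eta_h)$ and use Plancherel's theorem for the second term. Then

$$\langle\mu*1_E,1_E\rangle\le C(1+\Delta/h)|E|^2+Ch^{1/2}|E|.$$

The choice $h=(\Delta|E|)^{2/3}$ gives (9). $\square$

**Theorem 3.1.** *Let $4/3\le r<\infty$ and $p=\max(1,r/2)$. Under either law, every measurable function $f$ satisfies*

$$\mathbb E\,\|S_vA_vf-f\|_{L^r(D')}^r\le C\big(\|f\|_p^r+\kappa\|f\|_{3r/4}^r\big). \tag{10}$$

*The same bound holds for the right side of (7). The last term is omitted when $\kappa=0$.*

*Proof.* Let $F=|f|1_{B_2}$ and $E_y=\{F>y\}$. By Jensen's inequality, the $r$th power of the $L^r(D')$ norm of the right side of (7) is at most

$$\frac CM\sum_k\sum_{l=1}^3\int\min\big(F(x),F(x+lkv)\big)^r\,dx=\frac{Cr}M\sum_k\sum_{l=1}^3\int_0^\infty y^{r-1}|E_y\cap(E_y+lkv)|\,dy.$$

Take the mean and apply (9). For $\gamma\in\{2,4/3\}$ and $m=r/\gamma$, Chebyshev's inequality gives $|E_y|^{\gamma-1}\le y^{m-r}\|F\|_m^{r-m}$. Hence

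$$r\int_0^\infty y^{r-1}|E_y|^\gamma\,dy\le r\|F\|_m^{r-m}\int_0^\infty y^{m-1}|E_y|\,dy=\gamma\|F\|_m^r.$$

Finally, $\|F\|_{r/2}\le C\|F\|_p$ by Hölder's inequality on $B_2$. $\square$

## 4. Restoration of stars and edges

Since $\Phi$ is positively homogeneous, it acts on pairs of finite measures. One applies it to their densities with respect to a common dominating measure, and the result does not depend on that measure. Using this on each of the two half discs where $w$ is constant, we define $S_v$ on measures.

In the next two theorems, $r=4/3$ for the circular law and $r=2$ for the annular law.

**Theorem 4.1.** *Let $f$ be a finite signed measure whose absolutely continuous part has density $f_{\rm ac}$. Under either law, for almost every $v$ the error $S_vA_vf-f$ is a function on $D'$, and*

$$\mathbb E\,\|S_vA_vf-f\|_{L^r(D')}^r\le C\|f_{\rm ac}\|_1^r. \tag{11}$$

*In particular, a singular measure is restored exactly for almost every $v$.*

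The bound does not involve the singular part, however bright it is.

*Proof.* Let $\lambda$ be the singular part of $|f|$, restricted to $B_2$. We first show that $\lambda$ is almost surely singular with respect to its translates by the vectors $lkv$. This is a statement of the type proved on the line by Wiener and Young [16].

For $h\le1$ the functions $\lambda_h=\eta_h*\lambda$ are supported in $B_3$ and have integral $\|\lambda\|$. They tend to zero almost everywhere as $h\to0$. Convolution preserves order and mass, so the minimum of $\lambda$ and its translate by $z$ has mass at most

$$I_h(z)=\int\min\big(\lambda_h(x),\lambda_h(x+z)\big)\,dx.$$

Lemma 3.1 gives

$$\frac1M\sum_k\mathbb E\,I_h(lkv)\le C\int_0^\infty|\{\lambda_h>y\}|^{4/3}\,dy.$$

The integrand tends to zero for every $y>0$ and is dominated by the integrable function $\min(9\pi,\|\lambda\|/y)^{4/3}$. Hence the integral tends to zero, and Fatou's lemma proves the claim.

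Applied to densities, lemma 2.1 gives (7) as an inequality between measures. For the throws just found, each minimum on its right side is absolutely continuous. Its density is the corresponding minimum for $f_{\rm ac}$. Theorem 3.1 now gives (11). $\square$

To restore edges we apply $S_v$ to the derivatives of the data. For $f\in BV(\mathbb R^2)$ and $g=A_vf$, let $W=(S_v\partial_1g,S_v\partial_2g)$. Consider the problem

$$\|\nabla\tilde f-W\|_{L^r(D)}=\text{minimum},\qquad\tilde f\in BV(D), \tag{12}$$

where the norm is infinite unless the measure $\nabla\tilde f-W$ is an $L^r$ function.

**Theorem 4.2.** *Let $f\in BV(\mathbb R^2)$, and let $\nabla_{\rm ac}f$ be the absolutely continuous part of its gradient. Under either law, for almost every $v$ problem (12) has a solution, unique up to a constant. It satisfies $\tilde f-f\in W^{1,r}(D)$ and*

$$\mathbb E\,\|\nabla(\tilde f-f)\|_{L^r(D)}^r\le C\|\nabla_{\rm ac}f\|_1^r. \tag{13}$$

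*Thus $\tilde f$ has exactly the jumps of $f$. If $\nabla_{\rm ac}f=0$, and in particular if $f$ is piecewise constant, then $\tilde f-f$ is constant.*

*Proof.* Differentiation commutes with $A_v$. By theorem 4.1, $W=\nabla f+e$ with $\mathbb E\|e\|_{L^r(D)}^r\le C\|\nabla_{\rm ac}f\|_1^r$. When $e\in L^r(D)$, the functions giving a finite value in (12) are those of the form $f+u$ with $u\in W^{1,r}(D)$.

The gradients of such $u$ form a closed subspace of the uniformly convex space $L^r(D;\mathbb R^2)$. Exactly one of them is therefore nearest to $e$. Comparison with $u=0$ gives $\|\nabla u\|_r\le2\|e\|_r$. $\square$

For piecewise smooth objects the error can be made $C^\infty$, by separating directions before applying $\Phi$. We use the second dyadic decomposition [14]. It consists of smooth, real, even functions $m_\nu$, indexed by $\nu=(j,n)$, with the following properties:

- $\sum_\nu m_\nu^2=1$, and there are $O(2^{j/2})$ values of $n$ for each $j\ge0$;
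- $m_\nu$ is supported in $|\xi|\le2^{j+1}$ and, for $j\ge1$, also in $|\xi|\ge2^{j-1}$ and in a double cone of aperture $O(2^{-j/2})$;
- $|\partial^\alpha m_\nu|\le C_\alpha2^{-j|\alpha|/2}$.

Let $\gamma_\nu$ be the inverse Fourier transform of $m_\nu$. Choose $\chi\in C_c^\infty(\Omega)$ equal to 1 near $\overline{\Omega'}$, and define on $D$

$$Q_vg=\sum_\nu\gamma_\nu*\Big(1_{D'}\,S_v^{(1)}\big(\gamma_\nu*(\chi g)\big)\Big). \tag{14}$$

We call $f$ *piecewise smooth* if it is a finite sum of point masses and of terms $u1_E$. Here $u\in C_c^\infty(\mathbb R^2)$, and $\partial E$ is a finite union of compact smooth arcs which meet only at their end points.

**Theorem 4.3.** *Let $v$ satisfy (2). Let $f$ be a compactly supported distribution whose wave front set is disjoint from its translates by $v$, $2v$ and $3v$. Then, for $g=A_vf$, the series (14) converges in the sense of distributions on $D$, and*

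$$Q_vA_vf-f\in C^\infty(D).$$

*If $f$ is piecewise smooth, the hypothesis on the wave front set holds for Lebesgue almost every $v$.*

*Proof.* Call a quantity *negligible* if it is $O(2^{-jN})$ for every $N$, uniformly in $n$, with constants that may depend on $f$ and $v$. Integration by parts gives

$$|\partial^\alpha\gamma_\nu(x)|\le C_{\alpha,N}\,2^{j(2+|\alpha|)}(1+2^{j/2}|x|)^{-N}. \tag{15}$$

Consequently, the convolution of $\gamma_\nu$ with a compactly supported distribution is negligible at any fixed distance from the support. Put $f_\nu=\gamma_\nu*f$. It follows that $\gamma_\nu*(\chi g)-A_vf_\nu$ is negligible on $\Omega'$.

Suppose that $(y,\xi)\notin\mathrm{WF}(f)$. There is a real cutoff $\zeta$, equal to 1 near $y$, such that $\widehat{\zeta f}$ decays rapidly in a double cone about $\xi$ [17]. Writing $f=\zeta f+(1-\zeta)f$, we see that $f_\nu$ is negligible near $y$ for those $\nu$ with $m_\nu$ supported in this cone.

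Fix $w=\pm v$. For every $(x,\xi)\in\overline{D'}\times S^1$, at least three of the four points $(x+iw,\xi)$, $-1\le i\le2$, lie outside $\mathrm{WF}(f)$. The previous paragraph gives a neighbourhood of $(x,\xi)$ on which the three corresponding values of $f_\nu$ are negligible. Finitely many such neighbourhoods cover $\overline{D'}\times S^1$, and for large $j$ the aperture of $m_\nu$ is smaller than a Lebesgue number of the cover. Hence the second largest of the numbers $|f_\nu(x+iw)|$ is negligible, uniformly on $D'$.

By lemma 2.1, $e_\nu=S_v^{(1)}(\gamma_\nu*(\chi g))-f_\nu$ is negligible on $D'$. Since $f=\sum_\nu\gamma_\nu*f_\nu$, we have

$$Q_vg-f=\sum_\nu\gamma_\nu*(1_{D'}e_\nu)-\sum_\nu\gamma_\nu*(1_{\mathbb R^2\setminus D'}f_\nu).$$

By (15), every derivative of the general term of the first series is negligible. The same holds on $D$ for the second series, because $\|f_\nu\|_\infty$ grows at most like a power of $2^j$ and $D$ is at distance $\rho$ from the complement of $D'$. Both series therefore converge in $C^\infty(D)$.

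Now let $f$ be piecewise smooth. Its wave front set is contained in the conormal bundles of the arcs, together with the fibres over a finite set $P$. Suppose that $(x,\xi)$ and $(x+z,\xi)$ both belong to it. If $x$ or $x+z$ lies in $P$, then $z$ lies in a fixed finite union of arcs and points. Otherwise two arcs $\Gamma_1,\Gamma_2$ have parallel tangents at $x$ and $x+z$. Then $z$ is a critical value of $(\tau_1,\tau_2)\mapsto\Gamma_2(\tau_2)-\Gamma_1(\tau_1)$. By Sard's theorem, all these $z$ form a null set. $\square$

A smooth error cannot be avoided on this class, since smooth $v$-periodic functions are invisible.

## 5. Restoration of general objects

Let $P_j$, $j\ge0$, be smooth radial Littlewood–Paley projections. The norm of the Besov space $B^s_{p,m}$ is the $\ell^m$ norm of the sequence $2^{js}\|P_jf\|_p$, and $H^s=B^s_{2,2}$ [18]. A norm on $D$ or $\Omega$ is the infimum of the norms of all extensions.

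Fix an integer $L\ge1$. Appendix A provides real functions $\varphi_j,\psi_j\in C_c^\infty(B_\rho)$ such that $f=\sum_{j\ge0}\psi_j*\varphi_j*f$. For $|s|<L$, $1\le p\le\infty$ and $1\le r<\infty$, they satisfy

$$\sum_j2^{jsr}\|\varphi_j*f\|_p^r\le C\|f\|_{B^s_{p,r}}^r,\qquad\Big\|\sum_j\psi_j*e_j\Big\|_{B^s_{r,r}}^r\le C\sum_j2^{jsr}\|e_j\|_r^r. \tag{16}$$

The data determine $\varphi_j*g$ on $\Omega'$, so we can apply $S_v$ at each scale.

**Definition 5.1.** The multiscale restoration of $g$ is the distribution on $D$

$$R_vg=\sum_{j\ge0}\psi_j*\big(1_{D'}\,S_v(\varphi_j*g)\big). \tag{17}$$

**Theorem 5.1.** *Let $|s|<L$, $4/3\le r<\infty$ and $p=\max(1,r/2)$. Under either law,*

$$\mathbb E\,\|R_vA_vf-f\|_{B^s_{r,r}(D)}^r\le C\Big(\|f\|_{B^s_{p,r}}^r+\kappa\|f\|_{B^s_{3r/4,r}}^r\Big). \tag{18}$$

*When the right side is finite, (17) converges for $g=A_vf$ and almost every $v$. For such $v$ and any perturbation $\varepsilon\in B^s_{r,r}(\Omega)$,*

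$$\|R_v(g+\varepsilon)-R_vg\|_{B^s_{r,r}(D)}\le C\Delta^{-2}\|\varepsilon\|_{B^s_{r,r}(\Omega)}. \tag{19}$$

*Proof.* Put $f_j=\varphi_j*f$ and $e_j=1_{D'}(S_vA_vf_j-f_j)$. We have $\varphi_j*g=A_vf_j$ on $\Omega'$, and $\psi_j*f_j=\psi_j*(1_{D'}f_j)$ on $D$. Therefore, term by term,

$$R_vg-f=\sum_j\psi_j*e_j\quad\text{on }D.$$

Apply the second inequality of (16), then theorem 3.1 to each $f_j$, and then the first inequality of (16). This gives (18) and the almost sure convergence. To obtain (19), extend $\varepsilon$ to the plane and repeat the argument with (8) in place of theorem 3.1. $\square$

**Remark 5.1.** The factor $\Delta^{-2}$ in (19) has the order of the condition number found in [1], namely the square of the number of throws across the field. Convolution with a non-negative point spread function of unit mass does not increase the right side of (18). The estimate therefore holds for blurred objects, uniformly in the resolution of the telescope.

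## 6. The minimax error

A *method* is a family of maps $\mathcal R_v$ from data on $\Omega$ to distributions on $D$. We require only that its error be a measurable function of $(v,f)$.

**Definition 6.1.** For $s\in\mathbb R$ and $0<t\le1$, let

$$\mathcal F_t=\{f:\ \|f\|_{B^s_{\infty,2}}\le1,\ \ \|f\|_{B^s_{1,2}}\le t\}.$$

The minimax error is

$$\mathcal E(t)=\inf_{\mathcal R}\ \sup_{f\in\mathcal F_t}\ \mathbb E\,\|\mathcal R_vA_vf-f\|_{H^s(D)}^2.$$

The parameter $t$ is a filling factor: structure of the largest amplitude allowed at a given scale can occupy an area of order $t$. By Hölder's inequality, $\|f\|_{H^s}^2\le Ct$ on $\mathcal F_t$. An error of order $t$ is thus achieved by ignoring the data.

**Theorem 6.1.** *Let $s\in\mathbb R$ and $0<t\le1$, and assume (2) in (i)–(iv).*

*(i) Under the circular law, $\mathcal E(t)\asymp t^2+\Delta^{1/3}t^{4/3}$.*

*(ii) Under the annular law, $\mathcal E(t)\asymp t^2$. Under every law, $\mathcal E(t)\ge ct^2$.*

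*(iii) If $v$ has a fixed direction, with any law for the amplitude, then $\mathcal E(t)\asymp t$.*

*(iv) Under the circular or annular law, if $t\le\Delta^2$, the infimum over linear methods is at least $c\Delta t$.*

*(v) If $a,\Delta<1$ and $a^2+\Delta^2>1$, then $\mathcal E(t)\asymp t$ under the circular law, with constants depending also on $\Delta$.*

*The orders in (i) and (ii) are attained by (17), for all $t$ and all $|s|<L$ at once.*

The upper bounds in (i) and (ii) follow from (18) with $r=2$, since

$$\|f\|_{B^s_{3/2,2}}\le\|f\|_{B^s_{1,2}}^{2/3}\,\|f\|_{B^s_{\infty,2}}^{1/3}\le t^{2/3}.$$

Those in (iii) and (v) are given by the zero method. We prove the lower bounds in a stronger form. Let $\mathcal G_t\subset\mathcal F_t$ be the set of continuous, compactly supported $f$ with $\|f\|_{B^s_{p,1}}\le t^{1/p}$ for all $1\le p\le\infty$.

**Theorem 6.2.** *Let $s\in\mathbb R$, $1\le r<\infty$ and $0<t\le1$, and write $\|\cdot\|$ for the norm of $B^s_{r,\infty}(D)$. Assume (2) in (a)–(c). For every method, the quantity*

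$$\sup_{f\in\mathcal G_t}\mathbb E\,\|\mathcal R_vA_vf-f\|^r$$

*is at least:*

*(a) $ct^2$ under every law, and $ct$ if the direction is fixed;*

*(b) $c\Delta^{1/3}t^{4/3}$ under the circular law;*

*(c) $c\Delta^{r-1}t$ under the circular or annular law, if the method is linear and $t\le\Delta^2$;*

*(d) $ct$ in the situation of theorem 6.1(v), with $c$ depending also on $\Delta$.*

Since $H^s\subset B^s_{2,\infty}$, the case $r=2$ completes the proof of theorem 6.1.

*Proof.* Fix an integer $L>|s|$. For $0<h\le1$, call $F$ an $(h,V)$-*atom* if $F=h^L\partial_i^LF_0$ for $i=1$ or $2$, where $F_0$ has compact support of area at most $CV$ and $|\partial^\alpha F_0|\le Ch^{-|\alpha|}$ for $|\alpha|\le2L$. Appendix A shows that

$$\|F\|_{B^\sigma_{p,1}}\le Ch^{-\sigma}V^{1/p}\qquad(|\sigma|<L,\ 1\le p\le\infty). \tag{20}$$

In particular, $c_1h^sF\in\mathcal G_t$ for every $(h,t)$-atom $F$, if $c_1$ is a small constant. Pairing $B^s_{r,\infty}$ with $B^{-s}_{r',1}$, where $1/r+1/r'=1$, we also obtain

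$$\|u\|\ge c\,h^{-s}V^{1/r-1}|\langle u,\zeta\rangle| \tag{21}$$

for every smooth $(h,V)$-atom $\zeta$ supported in $D$.

*Step 1: invisible objects.* Choose a non-zero $\beta\in C_c^\infty(-1,1)$. Choose $\chi_1\in C_c^\infty(-4,4)$ equal to 1 on $[-3,3]$, and a non-negative $\chi_0\in C_c^\infty(-a/2,a/2)$ equal to 1 on $[-a/4,a/4]$. For $d=2,3$ let

$$Y=[-2,2]^{d-1}\times[-4,4],\qquad Y^+=[-3,3]^{d-1}\times[-5,5],$$

and let $X$ be the Banach space of $C^{2L}$ functions on $\mathbb R^d$ supported in $Y^+$. Write $v=|v|(\sin\theta,\cos\theta)$.

For (a) we use a thin strip. Take $d=2$ and $h=at/4$, and call $v$ *admissible* if $|\theta|\le h/8$. For $G\in X$ and admissible $v$, put

$$TG(x)=G(x_1/h,x_2),\qquad G_v(y)=\beta\Big(y_1-y_2\frac{\tan\theta}h\Big)\chi_1(y_2).$$

On $B_2$ the function $TG_v$ is constant along the direction of $v$.

For (b) we use a row of small rectangles. We may assume $t\le\Delta^{1/2}$, since otherwise (b) follows from (a). Take $d=3$, $\omega=(a/4)(t\Delta)^{1/3}$ and $h=\omega^2$, and call $v$ admissible if $|\theta|\le\omega/8$. Put

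$$TG(x)=\sum_{n\in\mathbb Z}G\Big(\frac{x_1}\omega,\frac{x_2-n\Delta}{\omega^2},n\Delta\Big),$$

$$G_v(y)=\beta\Big(y_1-y_3\frac{\sin\theta}\omega\Big)\,\beta\Big(y_2+y_3\frac{1-\cos\theta}{\omega^2}\Big)\,\chi_1(y_3).$$

The summands of $TG$ have disjoint supports, because $\omega^2\le\Delta/16$. Their total area is at most $C\omega^3/\Delta\le Ct$. Since $|v|=\Delta$,

$$TG_v(x)=\sum_n\chi_1(n\Delta)\,\beta\Big(\frac{x_1-nv_1}\omega\Big)\,\beta\Big(\frac{x_2-nv_2}{\omega^2}\Big).$$

The bumps with $|n\Delta|>3$ do not meet $B_2$. Hence $TG_v$ agrees on $B_2$ with a $v$-periodic function.

In both cases the functions $G_v$ are supported in $Y$ and bounded in every $C^N$, uniformly in $t$, $\Delta$ and admissible $v$. Let $\partial$ denote differentiation in $y_{d-1}$. For $G$ in a fixed bounded subset of $X$, the function $T\partial^LG$ is an $(h,t)$-atom. For a suitable $c_1$ we therefore have

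$$f_G:=c_1h^s\,T\partial^LG\in\mathcal G_t.$$

Since $f_{G_v}$ is a multiple of a derivative of $TG_v$, we have $A_vf_{G_v}=0$ on $\Omega$.

The atom $\zeta_v=T\partial^L(\chi_0(y_d)G_v)$ is supported in $D$, and $\langle T\partial^LG_v,\zeta_v\rangle\ge ct$. In case (a) the pairing is at least $\frac12ah\|\beta^{(L)}\|_2^2$. In case (b) all its terms are non-negative, and each of the at least $a/(4\Delta)$ indices with $|n\Delta|\le a/4$ contributes $c\omega^3$. By (21),

$$\|f_{G_v}\|\ge ct^{1/r}. \tag{22}$$

*Step 2: a prior independent of the throw.* The invisible object $f_{G_v}$ depends on $v$, whereas the object in the supremum must be chosen first. Appendix B gives $\delta>0$ and a probability measure $\Pi$ on a bounded subset of $X$ such that

$$|\Pi(Z)-\Pi(Z-\delta G_v)|\le\tfrac12 \tag{23}$$

for every Borel set $Z$ and every admissible $v$. Neither $\delta$ nor $\Pi$ depends on $t$, $\Delta$ or $v$.

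Fix an admissible $v$, and let

$$Z=\big\{G\in X:\ \|\mathcal R_vA_vf_G-f_G\|\ge\tfrac12\delta\|f_{G_v}\|\big\}.$$

The objects $f_G$ and $f_{G+\delta G_v}$ produce the same data. By the triangle inequality, at least one of $G$ and $G+\delta G_v$ belongs to $Z$. Thus $\Pi(Z)+\Pi(Z-\delta G_v)\ge1$, and (23) gives $\Pi(Z)\ge1/4$. By (22) and Fubini's theorem,

$$\sup_{f\in\mathcal G_t}\mathbb E\,\|\mathcal R_vA_vf-f\|^r\ge ct\,\operatorname{Prob}(v\text{ is admissible}).$$

In case (b) the probability is $\omega/(8\pi)$, which gives the assertion. In case (a), averaging over rotations of the axes shows that for some rotation the probability is at least $h/(8\pi)$. The discs and the norms are unaffected by this rotation. If the direction is fixed, we can make the probability equal to 1.

*Step 3: linear methods.* Take a non-zero $F_0\in C_c^\infty(B_1)$ and $h=at^{1/2}/8$. The bumps

$$f_y(x)=c_1h^s(\partial_1^LF_0)\Big(\frac{x-y}h\Big),\qquad y\in\mathbb R^2,$$

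belong to $\mathcal G_t$. Put $e_v(y)=\|\mathcal R_vA_vf_y-f_y\|$.

For $y\in B_{a/4}$ and $n_0=\lceil6/\Delta\rceil$, let $u=\sum_{|n|\le n_0}f_{y+nv}$. Its summands have disjoint supports because $t\le\Delta^2$. It agrees on $B_2$ with a $v$-periodic function, so it is invisible. By linearity, the errors of the summands add up to $-u$.

The summands with $|nv|\le a/4$ are supported in $D$, and their number is of order $1/\Delta$. Apply (21) with $V=t/\Delta$, taking for $\zeta$ their sum divided by $c_1h^s$. This gives $\|u\|^r\ge ct/\Delta$. Therefore

$$\sum_{|n|\le n_0}e_v(y+nv)^r\ge(2n_0+1)^{1-r}\|u\|^r\ge c\Delta^{r-2}t.$$

All the points $y+nv$ lie in $B_8$. Integration over $y\in B_{a/4}$ yields $\int_{B_8}e_v(y)^r\,dy\ge c\Delta^{r-1}t$. Taking the mean over $v$ proves (c).

*Step 4: a field that is too small.* If $a^2+\Delta^2>1$, choose $x_0\in D$ and $v_0\perp x_0$ with $|v_0|=\Delta$ and $|x_0\pm v_0|>1$. By continuity there are a disc $U\subset D$, of centre $x_0$ and radius $2\epsilon$, and an arc $I$ about $v_0$, such that $U\pm v$ misses $\Omega$ for all $v\in I$. Since $\Omega$ is convex, $U+2v$ misses it too.

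Use the bumps of step 3 with $h=\epsilon t^{1/2}$, and take $c_1$ so small that $-2f_y\in\mathcal G_t$ as well. For $|y-x_0|<\epsilon$ and $v\in I$, the objects $f_y$ and $-2f_{y+v}$ both produce the data $2f_y$ on $\Omega$. They differ on $D$ by $f_y$, and $\|f_y\|^r\ge ct$ by (21).

The $r$th powers of their errors therefore add up to at least $ct$. Integrate over $y$, replace $y+v$ by a new variable in $B_2$ in the second term, and take the mean over $v$. Since $I$ has positive probability, this proves (d). $\square$

**Remark 6.1.** Suppose that some method satisfies $\mathbb E\|\mathcal R_vA_vf-f\|^r\le C\|f\|_{B^s_{p,1}}^r$ for all $f$. Letting $t\to0$ in theorem 6.2 gives $r\le4p/3$ under the circular law, and $r\le2p$ under every law.

The embeddings $B^0_{1,1}\subset L^1$ and $L^r\subset B^0_{r,\infty}$ then show that no method satisfies (11) with a larger $r$. The same is true of (13), by the case $s=1$ and Poincaré's inequality. Indeed, atoms have zero mean, so (21) and theorem 6.2 also hold for errors measured modulo constants.

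## 7. Concluding remarks

Singular ghosts and spurious jumps are not a necessary consequence of using one throw. For almost every throw satisfying (2), one image determines the stars and edges of an object in the classes of section 4. For general objects the unavoidable error is given by (3).

The result also bears on the observing strategy for a single image. Choosing the amplitude at random in a fixed direction does not improve the worst case, whereas choosing the direction at random does. If $t\ge\Delta^{1/2}$, a random direction is already optimal in order. For sparser objects there is a further gain from randomizing the amplitude.

The minimax theorem concerns noise-free data, and for noise we have proved only the stability estimates (8) and (19). We have not used positivity, which may allow smaller errors for objects surrounded by dark sky. The methods have not been tested on real images.

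## Appendix A

We construct $\varphi_j$ and $\psi_j$ by a telescoping device in the manner of Rychkov [19]. Choose a real $\vartheta\in C_c^\infty(B_{\rho/2})$ with $\hat\vartheta(\xi)=1+O(|\xi|^L)$, and put $\sigma_j(\xi)=\hat\vartheta(2^{-j}\xi)$. Let $\hat\varphi_0=\sigma_0$ and $\hat\psi_0=3\sigma_0-2\sigma_0^2$. For $j\ge1$ let

$$\hat\varphi_j=\sigma_j-\sigma_{j-1},\qquad\hat\psi_j=3(\sigma_j+\sigma_{j-1})-2(\sigma_j^2+\sigma_j\sigma_{j-1}+\sigma_{j-1}^2). \tag{A1}$$

All these kernels are supported in $B_\rho$. The partial sums $\sum_{j\le J}\hat\varphi_j\hat\psi_j=3\sigma_J^2-2\sigma_J^3$ are the Fourier transforms of an approximate identity. This proves the reproducing formula.

For $j\ge1$, the kernels are $L^1$-normalized dilates of two fixed test functions whose moments of order less than $L$ vanish. Taylor's formula, applied to the kernel of $P_i$ when $i<j$ and to $\varphi_j,\psi_j$ when $i>j$, gives

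$$\|P_i\varphi_j\|_1+\|P_i\psi_j\|_1\le C2^{-L|i-j|}. \tag{A2}$$

Hence

$$\|\varphi_j*f\|_p\le C\sum_i2^{-L|i-j|}\|P_if\|_p,\qquad\|P_i(\psi_j*e_j)\|_r\le C2^{-L|i-j|}\|e_j\|_r.$$

Since $|s|<L$, Young's inequality for sequences gives (16).

Now let $F=h^L\partial_i^LF_0$ be an $(h,V)$-atom. Bernstein's inequality gives

$$\|P_jF\|_p\le C(2^jh)^L\|F_0\|_p\le C(2^jh)^LV^{1/p}.$$

For $j\ge1$ we also have

$$\|P_jF\|_p\le C2^{-jL}\max_{|\alpha|=L}\|\partial^\alpha F\|_p\le C(2^jh)^{-L}V^{1/p}.$$

The constants do not depend on $p$. Use the first bound when $2^jh\le1$ and the second otherwise. Summing with the weights $2^{j\sigma}$ gives (20).

## Appendix B

We construct the measure $\Pi$ of (23). Let $(e_m)_{m\in\mathbb Z^d}$ be the real trigonometric orthonormal basis of $L^2([-5,5]^d)$, where $e_m$ has frequency of order $|m|$. Put $\tau_m=(1+|m|)^{-2L-d-1}$. Choose a smooth $\chi_2$, supported in the interior of $Y^+$ and equal to 1 on $Y$. The linear map

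$$z\mapsto G[z]=\chi_2\sum_m\tau_mz_me_m \tag{B1}$$

is bounded from $\ell^\infty$ to $X$. Let the $z_m$ be independent, with density $\varrho(u)=\cos^2(\pi u/2)1_{[-1,1]}(u)$, and let $\Pi$ be the law of $G[z]$.

The functions $G_v$ are supported in $Y$ and uniformly bounded in every $C^N$. Their Fourier coefficients therefore decay faster than any power of $|m|$, uniformly. It follows that $\delta G_v=G[z^v]$, where $z^v_m=\delta\langle G_v,e_m\rangle/\tau_m$. For a sufficiently small constant $\delta$ we have $\sum_m(z_m^v)^2\le\pi^{-2}$.

The function $\sqrt\varrho$ belongs to $H^1(\mathbb R)$, and its derivative has $L^2$ norm $\pi/2$. Hence

$$\int\Big(\sqrt{\varrho(u-z_m^v)}-\sqrt{\varrho(u)}\Big)^2du\le\frac{\pi^2}4(z_m^v)^2. \tag{B2}$$

The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds the difference between the probabilities of any event [15]. The laws of $z$ and $z+z^v$ thus differ by at most $1/2$ on every cylinder set, and by approximation on every measurable set. Taking images under (B1) gives (23).
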